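# Smoothed Pareto sets of mixed integer linear programs with a fixed constraint matrix: a threshold between three and four objectives

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the Pareto set of a mixed integer linear program with $p$ objectives, polynomially bounded variables and normalized data. The constraint matrix is fixed. The objective coefficients and the right-hand sides of the general inequality constraints are drawn independently from bounded unimodal densities. We prove that the expected size of the exact Pareto set is polynomial for $p\le 3$, and that for every $p\ge4$ it can be exponential in a power of the instance size. The threshold comes from a power law. For $p\ge3$, the probability of having at least $R$ efficient faces is at most a polynomial factor times $R^{-2/(p-1)}$, and this exponent cannot be improved.

**KEYWORDS**

Multiobjective, Mixed integer, Pareto, Slice problem, Smoothed analysis

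## 1. Introduction

This paper concerns the multiobjective mixed integer linear program (MOMILP)

$$\min_{z,x}\ f(z,x):=Cz+Dx\in\mathbb R^p\quad\text{s.t.}\quad z\in S\subseteq\mathbb Z^n,\quad Gx\le g(z),\quad Ax+Bz\le b. \tag{1}$$

Fixing $z$ leaves a multiobjective linear program, called a *slice*. Adelgren and Bennett [1] begin to extend the dichotomic search [3] to any number of objectives, representing the Pareto set by simplices. They then give a biobjective method, SPEM, that assembles the Pareto set from slices. They bound its number of single objective MILPs by the numbers of slices, segments and gaps in the answer. Other exact methods are given in [10] for $p=2$ and in [14, 21, 23] for general $p$. All of them need the answer to be of manageable size, which fails in the worst case even without integer variables [19]. We ask for which $p$ it holds once the data carry a little noise.

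Questions of this kind belong to smoothed analysis [26], where integer and continuous programs have been treated separately. For pure integer programs with perturbed objectives, the expected number of Pareto points is polynomial for every fixed $p$ [6, 11, 18, 24]. For linear programs, two-dimensional shadows have polynomial expected size when the matrix is perturbed [5, 15, 26]. There are also bounds for a fixed matrix with random right-hand sides and a random objective [4, 16].

These results do not combine to cover (1). There are exponentially many slices, and the random data themselves decide which ones matter. We know of no published smoothed bound for the Pareto set of (1).

We perturb $C$, $D$ and $b$, and leave every constraint coefficient unchanged. Under the boundedness and normalization assumptions of Section 2, we prove the following.

- For two and three objectives, the Pareto set has polynomial expected size. In particular, the bound of [1] for SPEM has polynomial expectation.
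- For four or more objectives, the expected size can be exponential in a power of the instance size. For fixed $p$, it is still polynomial with high probability.
- For every $p\ge3$, the worst-case tail exponent of the number of efficient faces is exactly $2/(p-1)$.

The threshold needs both kinds of variables. For every fixed $p$, the number of contributing slices has polynomial mean, and so does the size of any one prescribed slice. However, the integer variables can cancel the noise in all constraints at once. With probability roughly $\gamma$ they can reduce it to $\gamma$, which leaves room for $\gamma^{-(p-1)/2}$ faces.

## 2. Definitions and Notation

Let $p\ge2$, let $x\in\mathbb R^m$, and let $A$ have $\ell\ge1$ rows. One integer $\Lambda\ge10$ measures both the size of an instance and the weakness of the noise. We call (1) *$\Lambda$-smooth* if the following hold.

1. The numbers $p,n,m$ and the total number of rows of $G$ and $A$ are at most $\Lambda$. The set $S\subseteq\{0,\dots,\Lambda-1\}^n$ is arbitrary.
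2. The matrices $A,B,G$ are fixed and have entries in $[-1,1]$.
3. Each $Q_z:=\{x:Gx\le g(z)\}$ lies in $[0,1]^m$. At each vertex of $Q_z$, the slack of each row of $G$ is either $0$ or at least $1/\Lambda$.
4. The entries of $\omega:=(C,D,b)$ are independent. Each has a unimodal density that is supported in $[-1,1]$ and bounded by $\Lambda$.

The rows of $G$ are structural constraints and receive no noise. Condition 3 holds for $Q_z=[0,1]^m$. It also holds whenever $Q_z\subseteq[0,1]^m$, $G$ is totally unimodular and $g(z)$ is integral. This covers assignment equations, flow conservation and links $x_j\le z_j$. Condition 4 covers arbitrary nominal data with small uniform or truncated Gaussian noise. Polynomial ranges for $x$ and $b$ are reduced to these by scaling.

A feasible $(z,x)$ is *efficient* if no feasible point has an image that is componentwise at most $f(z,x)$ and different from it. The images of the efficient solutions form the *Pareto set* $Y_N$. Let $P_z:=\{x\in Q_z:Ax\le b-Bz\}$. We write $a_i$ for the rows of $G$ and $A$ together. The *tight set* of $x\in P_z$ is the set of rows with zero slack. We use two measures of size.

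- $N$ is the number of pairs $(z,T)$ such that some efficient solution has integer part $z$ and tight set $T$. These are the faces of slices whose relative interior contains an efficient solution, and we call them *efficient faces*.
- $\tau$ is the least number of relatively open simplices, points included, whose union is $Y_N$.

Constants in $O(\cdot)$ are absolute. Our main results are the following.

**Theorem 1.** *Let $\theta:=\min\{1,2/(p-1)\}$. Every $\Lambda$-smooth instance has these properties.*

*(a) $\mathbb E[N^\theta]\le\Lambda^{O(p)}$. Hence $\Pr(N\ge R)\le\Lambda^{O(p)}R^{-\theta}$ for all $R>0$.*

*(b) If $p\le3$, then $\mathbb E[N]$ and $\mathbb E[\tau]$ are at most $\Lambda^{O(1)}$.*

*(c) For fixed $p$ and any $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$ the number $\tau$ is bounded by a polynomial in $\Lambda$ and $1/\varepsilon$.*

**Theorem 2.** *For every $p\ge2$ and $\varepsilon>0$ there is $c>0$ with the following property. For arbitrarily large $\Lambda$, there are a $\Lambda$-smooth instance with $S=\{0,1\}^n$ and $Q_z=[0,1]^m$, and a number $R\ge2^{\Lambda^c}$, such that*
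$$\Pr\big(\min\{N,\tau\}\ge R\big)\ \ge\ R^{-2/(p-1)-\varepsilon}.$$
*In particular, for $p\ge4$ the choice $\varepsilon=1/6$ gives $\mathbb E[N],\,\mathbb E[\tau]\ge2^{\Lambda^c/6}$.*

We need some notation for single slices. Let $\mathbf 1$ be the all-ones vector and $\Delta:=\{\lambda\ge0:\mathbf 1^\intercal\lambda=1\}\subset\mathbb R^p$. A set $T$ is *supported* in slice $z$ if, for some $\lambda\in\Delta$, it is the tight set of a minimizer of $\lambda^\intercal Dx$ over $P_z$. Let $W_z$ be the number of supported sets, and let $Y_z^+:=f(z,P_z)+\mathbb R^p_{\ge0}$.

The efficient points of a slice are exactly the minimizers of weighted sums with positive weights [13]. So the Pareto set $\mathcal P(z)$ of the slice is the union of the bounded faces of $Y_z^+$. The face of $Y_z^+$ exposed by $\lambda$ is determined by the support of $\lambda$ and the minimizing face of $P_z$. Therefore

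$$Y_z^+\text{ has at most }2^pW_z\text{ nonempty proper faces.} \tag{2}$$

## 3. The Slice Enumeration Method

Our upper bounds concern a list of nearly optimal slices, which can also be computed. Let $\Omega$ be the set of data $\omega$ in which $C$ and $D$ have entries in $[-2,2]$ and $b$ is arbitrary. On $\Omega$ we have $|f_i|\le2\Lambda^2$. Put

$$\delta:=\Lambda^{-18},\qquad \mathcal G:=\{u\in\delta\mathbb Z^p:\ u_p=0,\ \|u\|_\infty\le4\Lambda^2\},$$

so that $|\mathcal G|\le\Lambda^{O(p)}$. For $\|u\|_\infty\le4\Lambda^2$, define the Chebyshev values

$$t_z(u;\omega):=\min_{x\in P_z}\max_i\,(f_i(z,x)-u_i),\qquad t(u;\omega):=\min\Big\{\Lambda^3,\ \min_{z\in S}t_z(u;\omega)\Big\}.$$

Here $t_z=\infty$ if $P_z$ is empty, and $|t_z|\le6\Lambda^2<\Lambda^3$ otherwise. The cap $\Lambda^3$ therefore matters only when (1) is infeasible. Both functions are nonincreasing in $b$. Let

$$S_u^\epsilon(\omega):=\{z\in S:t_z(u;\omega)\le t(u;\omega)+\epsilon\},\qquad L^\epsilon(\omega):=\bigcup_{u\in\mathcal G}S_u^\epsilon(\omega),$$

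and set

$$L:=L^{3\delta}(\omega),\qquad k:=|L|,\qquad W:=\sum_{z\in L}W_z .$$

**Proposition 1.** *If $(z,x)$ is efficient, then $z\in L^\delta(\omega)$. Consequently $N\le W$.*

*Proof.* Let $y=f(z,x)$ and $u^*=y-y_p\mathbf 1$. Then $t_z(u^*)\le y_p$. Also $t(u^*)\ge y_p$, since otherwise some feasible image is smaller than $y$ in every coordinate. Round $u^*$ down to $u\in\mathcal G$. Then $t(u)\ge y_p$ and $t_z(u)\le y_p+\delta$, so $z\in L^\delta$. Finally, $x$ is efficient within its slice, so its tight set is supported. □

In Algorithm 1, $\mathrm{Solve}(u,\pi)$ minimizes $\max_i(f_i-u_i)$ over the feasible set of (1), with the first entries of $z$ fixed to the string $\pi$. It returns $\infty$ if this problem is infeasible. Otherwise it may overestimate the minimum by up to $\delta$.

**Algorithm 1** Slice enumeration.
Input: An instance of (1). Output: $Y_N$.

```
1: Set 𝓛 = ∅.
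2: for u ∈ 𝒢 do
3:     Let t₀ = Solve(u, empty string). If t₀ = ∞, return ∅.
4:     Search the tree of strings over {0,…,Λ−1} of length at most n,
       discarding each π (with its extensions) if Solve(u, π) > t₀ + 2δ.
5:     Add the surviving strings of length n to 𝓛.
6: for z ∈ 𝓛 do compute 𝒫(z) by dichotomic search.
7: Return the nondominated subset of the union of these sets.
```

The tolerances give $L^\delta\subseteq\mathcal L\subseteq L$. By compactness, every dominated point is dominated by a point of $Y_N$. Proposition 1 therefore shows that the output is exactly $Y_N$.

## 4. An Illustrative Example

We now construct the instances of Theorem 2. Their continuous part approximates a parabola by iterated zigzag functions. This idea is related to the constructions in [2, 8, 15, 28]. Our version has many teeth per level and only four constraints per level, which is needed for the sharp exponent.

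Let $d:=p-1$, let $h$ and $q$ be large integers, and put $w:=(20q)^{-2}$. For $j=0,\dots,2q-1$, let

$$v_j:=\tfrac14+\tfrac{j}{8q}\in[\tfrac14,\tfrac12],\qquad o_j:=j\bmod2 .$$

The continuous variables are $x_{i,r,j}\in[0,1]$, for $1\le i\le d$ and levels $1\le r\le h$. The nominal objectives are

$$f_i=-\sum_jv_jx_{i,1,j}\quad(i\le d),\qquad f_p=\sum_{i,r,j}v_j^2x_{i,r,j}.$$

Every entry of $C$ and $D$, the zeros included, receives uniform noise from $[-\frac{w}{2p},\frac w{2p}]$.

Write $\xi_{i,r,j}:=w^{-r}x_{i,r,j}$ and consider the linear forms

$$M_{i,r}:=\sum_j\xi_{i,r,j}\quad(r\ge1),\qquad M'_{i,r}:=\sum_jv_j\xi_{i,r,j}-\sum_jo_j\xi_{i,r-1,j}\quad(r\ge2).$$

Ideally $M=1$ and $M'=0$. Each level then takes a convex combination of the points $v_j$, and its weight on odd indices becomes the position of the next level.

Let $H$ be the matrix whose rows $1,\dots,\ell-1$ are the forms $\pm M_{i,r}$ and $\pm M'_{i,r}$, and whose row $0$ is the total mass $\mathbf 1^\intercal\xi$. Thus $\ell\le4dh$, the entries of $H$ lie in $[-1,1]$, and the rows of $H$ sum to $\mathbf 1^\intercal$. Let $\beta^*$ equal $\pm1$ on the rows $\pm M$, zero on the rows $\pm M'$, and $2dh$ on row $0$. Call $\beta$ *aligned* if $\beta\in\beta^*+[0,\frac15]^\ell$.

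The integer variables transfer capacity from the other rows to row $0$. Put $\kappa:=w^h$ and $\Gamma:=7dh$, and choose the integer $\bar n$ with
$$\tfrac1{4\ell}<\kappa\Gamma2^{\bar n}\le\tfrac1{2\ell}.$$
For $i=1,\dots,\ell-1$, a separate block of $\bar n$ binary variables encodes an integer $\langle z\rangle_i\in\{0,\dots,2^{\bar n}-1\}$. The constraints are

$$\kappa H\xi+Bz\le b,\qquad (Bz)_i:=\kappa\Gamma\langle z\rangle_i\quad(i\ge1),\qquad (Bz)_0:=-\sum_{i\ge1}(Bz)_i. \tag{3}$$

All coefficients of $x$ and $z$ in (3) lie in $[-1,1]$. For $i\ge1$, let $b_i$ be uniform on $\kappa\beta_i^*+[0,\kappa\Gamma2^{\bar n}]$. Let $b_0$ be uniform on $[-1,1]$.

Slice $z$ is the system $H\xi\le\beta(z)$, where $\beta(z):=(b-Bz)/\kappa$. To align a prescribed slice takes $\ell$ coincidences of precision $\kappa$. To align *some* slice takes essentially one, namely that $\sum_ib_i$ be of order $\kappa$.

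## 5. Theoretical Results

We first analyze the example and then prove the upper bounds.

### 5.1. The lower bound

**Proposition 2.** *Suppose $\beta(z)$ is aligned. For every outcome of the objective noise, $P_z$ has $q^{dh}$ pairwise disjoint nonempty faces, each of which is the set of minimizers of a weighted sum with positive weights.*

*Proof.* The slice consists of the $\xi\ge0$ for which each $M_{i,r}$ lies in a given nonempty subinterval of $[\frac45,\frac65]$ and each $M'_{i,r}$ lies in a given nonempty subinterval of $[-\frac15,\frac15]$. Row $0$ and the bounds $x\le1$ are redundant.

For each $(i,r)$, select one of the $q$ pairs $\{0,1\},\{2,3\},\dots$. We find positive weights all of whose minimizers vanish outside the selected pairs. Since $M_{i,r}>0$, different selections then give disjoint faces.

Use weights $(\alpha,1)$ with $\alpha\in[\frac14,2]^d$. The weighted noise $\pi_{i,r,j}$ on $x_{i,r,j}$ is affine in $\alpha$, and $|\pi_{i,r,j}|\le(2d+1)\frac{w}{2p}\le w$. Fix $i$ and omit it from the notation. Starting from $s_{h+1}:=0$, define for $r=h,\dots,1$

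$$c_{r,j}:=v_j^2+\pi_{r,j}+w\,s_{r+1}o_j,$$

and let $v\mapsto s_r'+s_rv$ be the line through the two points $(v_j,c_{r,j})$ of the pair selected at level $r$.

If $|s_{r+1}|\le2$, then $|c_{r,j}-v_j^2|\le3w$. The slope $s_r$ then differs from a number in $[\frac12,1]$ by at most $6w\cdot8q\le\frac14$. By induction, $s_r\in[\frac14,2]$ for all $r\le h$. The second differences of $j\mapsto c_{r,j}$ are at least $2(8q)^{-2}-12w>0$. Hence
$$\bar c_{r,j}:=c_{r,j}-s'_r-s_rv_j$$
is zero on the selected pair and positive elsewhere.

The map that sends $\alpha$ to the vector of the $d$ slopes $s_1$ is affine and takes $[\frac14,2]^d$ into itself. Choose $\alpha$ to be a fixed point. Comparing coefficients shows that the part of the weighted sum belonging to index $i$ equals

$$\sum_{r,j}w^r\bar c_{r,j}\xi_{r,j}+\sum_{r\ge1}w^rs_r'M_r+\sum_{r\ge2}w^rs_rM'_r. \tag{4}$$

All terms of (4) can be minimized simultaneously. Assign to each $M_r$ and $M_r'$ a value in its interval that minimizes its term. At level $h$, put the mass $M_h$ on the selected even index. Given level $r\ge2$, put on the selected odd index of level $r-1$ the mass

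$$\sum_jv_j\xi_{r,j}-M_r'\ \in\ \big[\tfrac14\cdot\tfrac45-\tfrac15,\ \tfrac12\cdot\tfrac65+\tfrac15\big]=[0,\tfrac45].$$

Put the rest of $M_{r-1}\ge\frac45$ on the selected even index. This point is feasible and attains the assigned values, and the first sum in (4) vanishes there. So that sum vanishes at every minimizer. □

**Proposition 3.** *With probability at least $\kappa(35dh)^{-4dh}$, some slice is aligned and every other slice is empty.*

*Proof.* For each $z$, the vectors $b$ that align slice $z$ form a cube of side $\kappa/5$. These cubes are disjoint. They lie in the support of $b$, because $|(Bz)_0|\le\frac12$ and $3dh\kappa\le1$. Their total probability is

$$\frac{2^{\bar n(\ell-1)}(\kappa/5)^\ell}{2(\kappa\Gamma2^{\bar n})^{\ell-1}}=\frac\kappa{10}(5\Gamma)^{-(\ell-1)}\ \ge\ \kappa(35dh)^{-4dh}.$$

Suppose slice $z$ is aligned, and let $\xi$ be feasible in a slice $z'$ with slack vector $\sigma=\beta(z')-H\xi$. Each column of $B$ sums to zero, so

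$$\mathbf 1^\intercal\xi+\mathbf 1^\intercal\sigma=\mathbf 1^\intercal\beta(z')=\mathbf 1^\intercal\beta(z)\le2dh+\ell/5\le3dh.$$

Hence $|\beta_i(z')|\le\mathbf 1^\intercal\xi+\sigma_i\le3dh$ for all $i$. The same bound holds for $\beta(z)$. It follows that $\Gamma|\langle z\rangle_i-\langle z'\rangle_i|\le6dh<\Gamma$ for all $i\ge1$, and so $z'=z$. □

*Proof of Theorem 2.* Put $R:=q^{dh}$. On the event of Proposition 3, the $R$ faces of Proposition 2 consist of efficient solutions of (1), so $N\ge R$. Each of these faces is the full preimage of its image. The images are therefore disjoint faces of the polytope $f(z,P_z)$, and $Y_N$ contains at least $R$ vertices of this polytope. No relatively open simplex of positive dimension inside a polytope contains one of its vertices. Thus $\tau\ge R$.

Fix an integer $c_0\ge\max\{1,5/\varepsilon\}$ and take $q=h^{c_0}$. For large $h$, the event has probability at least

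$$(20q)^{-2h}(35dh)^{-4dh}\ \ge\ q^{-2h}h^{-5dh}\ =\ R^{-2/d-5/c_0}.$$

We have $m=2qdh$ and $n\le8dh^2\log_2(20q)$. There are $2m+\ell$ rows, and all densities are at most $\max\{400pq^2,4\ell\}$. For large $h$, the instance is therefore $\Lambda$-smooth with $\Lambda=h^{3c_0}$. Finally, $R\ge2^h=2^{\Lambda^{1/(3c_0)}}$. □

### 5.2. Slices and jumps

We return to an arbitrary $\Lambda$-smooth instance. All events below are semialgebraic, hence measurable.

For $\rho\ge0$, replace the density $\varphi$ of each entry of $\omega$ by the envelope $y\mapsto\sup_{|s|\le\rho}\varphi(y+s)$. Let $\psi_\rho(\omega)$ be the product of these envelopes. Thus $\psi_0$ is the density of $\omega$, and

$$\psi_\rho(\omega)\le\psi_{\rho+\rho'}(\omega')\quad\text{whenever }\|\omega-\omega'\|_\infty\le\rho'. \tag{5}$$

By unimodality, each envelope has integral at most $1+2\Lambda\rho$. There are at most $3\Lambda^2$ entries. So for $\rho\le\Lambda^{-4}$, the function $\psi_\rho$ vanishes outside $\Omega$ and $\int\psi_\rho\le e^{6/\Lambda}\le2$.

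**Proposition 4.** *Let $e^1,\dots,e^r$ be nonzero $0/1$ vectors in the data space with disjoint supports, and write $\sigma e:=\sum_i\sigma_ie^i$. Let $F\ge0$ be invariant under all translations by $\sigma e$. Suppose that for every $\omega\in Z$ the set $\{\sigma\in\mathbb R^r:\omega+\sigma e\in Z\}$ has volume at most $V$. Then for $\rho'>0$,*
$$\int_ZF\psi_\rho\ \le\ V(2\rho')^{-r}\int F\psi_{\rho+\rho'}.$$

*Proof.* By (5), $\psi_\rho(\omega)\le(2\rho')^{-r}\int_{\mathbb R^r}\psi_{\rho+\rho'}(\omega+\sigma e)\,d\sigma$. Multiply by $F(\omega)$, integrate over $Z$, and substitute $\omega'=\omega+\sigma e$. For each $\omega'$, the $\sigma$ with $\omega'-\sigma e\in Z$ form a set of volume at most $V$. □

We need to control the number of nearly optimal slices along an entire line of right-hand sides. For $\omega\in\Omega$, define

$$K(\omega):=\max_{s\in\mathbb R}\big|L^{5\delta}(C,D,b+s\mathbf 1)\big|\ \ge\ k,$$

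and put $K:=0$ outside $\Omega$. The next proof extends the winner gap arguments of [7, 24].

**Proposition 5.** $\int K^3\psi_{2\delta}\le\Lambda^{O(p)}$.

*Proof.* Consider triples $(I,\alpha,\alpha')$, where $I$ is a set of coordinates and $\alpha,\alpha'\in\{0,\dots,\Lambda-1\}^I$ differ in every entry. A set $S'\subseteq\{0,\dots,\Lambda-1\}^n$ *shatters* the triple if every vector of $\prod_{i\in I}\{\alpha_i,\alpha_i'\}$ is the restriction of a member of $S'$. Natarajan's lemma ([20]; [25, Lemma 29.4]) states that if $S'$ shatters no triple with $|I|>r$, then $|S'|\le n^r\Lambda^{2r}$. This is at most $\Lambda^{3r}$.

Fix $u\in\mathcal G$ and let $K_u:=\max_s|S_u^{5\delta}(C,D,b+s\mathbf 1)|$. Fix a triple with $|I|=r\ge1$. Let $Z$ be the set of $\omega\in\Omega$ for which $S_u^{5\delta}(C,D,b+s\mathbf 1)$ shatters this triple for some $s$. For $i\in I$, let $e^i$ be the indicator of column $i$ of $C$. Translation by $\sigma e$ adds $\sum_{i\in I}\sigma_iz_i$ to every $t_z$.

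Let $\alpha^0:=\alpha$, and let $\alpha^i$ be $\alpha$ with entry $i$ replaced by $\alpha_i'$. For $\omega\in Z$ and $i\in\{0\}\cup I$, put

$$F_i(s):=\min\{t_z(u;C,D,b+s\mathbf 1):z\in S,\ z_I=\alpha^i\}.$$

If $\omega+\sigma e\in Z$, then for some $s$ all the $F_i(s)$ are finite and

$$|F_i(s)-F_0(s)+\sigma_i(\alpha_i'-\alpha_i)|\le5\delta\qquad(i\in I).$$

The $F_i$ are nonincreasing, and their finite values lie in $[-\Lambda^3,\Lambda^3]$. Hence the vector $(\lfloor F_i(s)/\delta\rfloor)_i$ takes at most $3(r+1)\Lambda^3/\delta$ finite values as $s$ varies. Each value confines every $\sigma_i$ to an interval of length $12\delta$. Proposition 4 with $F=1$ and $\rho'=\Lambda^{-5}$ gives

$$\int_Z\psi_{2\delta}\le6(r+1)\Lambda^3\delta^{-1}(6\delta\Lambda^5)^r .$$

There are at most $\Lambda^{3r}$ triples of size $r$. If the largest triple shattered for any $s$ has size $r$, then $K_u^3\le\Lambda^{9r}$. Therefore

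$$\int K_u^3\psi_{2\delta}\le2+6\Lambda^3\delta^{-1}\sum_{r\ge1}(r+1)(6\delta\Lambda^{17})^r\le\Lambda^{O(1)},$$

since $6\delta\Lambda^{17}\le0.6$. To finish, use $K^3\le|\mathcal G|^2\sum_uK_u^3$. □

The Chebyshev values can change abruptly with $b$. We measure this by

$$J_\gamma(\omega):=\max_{u\in\mathcal G}\big[t(u;C,D,b-\gamma\mathbf 1)-t(u;C,D,b+\gamma\mathbf 1)\big],$$

which is nondecreasing in $\gamma$.

**Proposition 6.** *For every $\gamma>0$,* $\displaystyle\int_{\{J_\gamma>\delta/2\}}(1+K^3)\psi_\delta\le\Lambda^{O(p)}\gamma$.

*Proof.* Fix $\omega\in\Omega$ and $u$. The function $\bar t(s):=t(u;C,D,b+s\mathbf 1)$ is nonincreasing with values in $[-\Lambda^3,\Lambda^3]$. Hence $\int(\bar t(s-\gamma)-\bar t(s+\gamma))\,ds\le4\Lambda^3\gamma$. So the $s$ with $J_\gamma(C,D,b+s\mathbf 1)>\delta/2$ have measure at most $8\Lambda^3|\mathcal G|\gamma/\delta$. The function $K$ is constant along these lines. Apply Proposition 4 with $r=1$, $e^1$ the indicator of $b$, and $\rho=\rho'=\delta$. Then apply Proposition 5. □

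### 5.3. Faces

Call $T$ *$(\epsilon,\zeta)$-sharp* in slice $z$ if there are $x\in P_z$ and $\lambda\in\Delta$ with two properties. First, $x$ has tight set $T$ and all its other slacks are at least $\epsilon$. Second,

$$\lambda^\intercal D(\tilde x-x)\ge\zeta\sum_{i\in T}\operatorname{slack}_i(\tilde x)\qquad\text{for all }\tilde x\in P_z. \tag{6}$$

These are the good slacks and good multipliers that [4, 5] use to count vertices of two-dimensional shadows. For general $p$, we count by a packing argument in the manner of Dudley [12], using Minty's change of variables [17].

**Proposition 7.** *For $\omega\in\Omega$, each slice has at most $(1+\Lambda^2/\sqrt{\epsilon\zeta})^{p-1}$ sets that are $(\epsilon,\zeta)$-sharp.*

*Proof.* Let $T\ne T'$ be sharp, with witnesses $(x,\lambda)$ and $(x',\lambda')$. Put $y=Dx$ and $y'=Dx'$. Some row is tight at one of the two points and has slack at least $\epsilon$ at the other. Adding the two inequalities (6) gives $(\lambda-\lambda')^\intercal(y-y')\le-\epsilon\zeta$.

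Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Since $\lambda-\lambda'\in\mathbf 1^\perp$,

$$\|\Pi(\lambda-y)-\Pi(\lambda'-y')\|_2^2\ \ge\ -4(\lambda-\lambda')^\intercal(y-y')\ \ge\ 4\epsilon\zeta .$$

The points $\Pi(\lambda-y)$ lie in a $(p-1)$-dimensional ball of radius $1+2\Lambda\sqrt p\le\Lambda^2$. The open balls of radius $\sqrt{\epsilon\zeta}$ around them are disjoint, and comparing volumes gives the bound. □

We make a supported set sharp by moving the data, much as Ta-Shma [27] isolates a minimizer by moving the weights. Moving $b$ across a jump could change the list of slices completely. We therefore classify the data by their distance from a jump. Put $\gamma_j:=2^{-j}\delta$. Let $\mathcal A_j$ be the event that $j$ is the least nonnegative integer with $J_{\gamma_j}\le\delta$.

**Proposition 8.** *For all $j\ge0$,*
$$\Pr(\mathcal A_j)\le\Lambda^{O(p)}2^{-j}\qquad\text{and}\qquad\mathbb E\big[k^2W\,1_{\mathcal A_j}\big]\le\Lambda^{O(p)}\,2^{-j}\,2^{j(p-1)/2}.$$

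*Proof.* Write $\gamma=\gamma_j$. For $j\ge1$, we have $J_{2\gamma}>\delta$ on $\mathcal A_j$, so the first bound follows from Proposition 6. For $j=0$ it is trivial.

For the second bound, put $\eta:=\gamma\Lambda^{-3}$ and $\zeta:=\delta/(4\Lambda^2)$. Let $\mathcal E_{z,T}$ be the set of $\omega\in\mathcal A_j$, with entries in $[-1,1]$, for which $z\in L$ and $T$ is supported in slice $z$. We must bound $\sum_{z,T}\int_{\mathcal E_{z,T}}k^2\psi_0$.

*Step 1: the map.* Suppose $\mathcal E_{z,T}\ne\emptyset$. The structural rows in $T$ are exactly the rows of $G$ that are tight on some nonempty face of $Q_z$. Let $x^T$ be the average of at most $m+1$ vertices that affinely span this face. Every structural row outside $T$ has slack at least $1/(\Lambda(m+1))\ge\Lambda^{-3}$ at $x^T$.

Let $b^T:=Ax^T+Bz+\chi$, where $\chi$ is the indicator of the rows of $A$ outside $T$. Both $x^T$ and $b^T$ depend only on $(z,T)$. Define $\Phi_{z,T}(C,D,b):=(C,D',b')$ by

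$$D':=D-\zeta\,\mathbf 1\Big(\sum_{i\in T}a_i\Big)^{\!\intercal},\qquad b':=(1-\eta)b+\eta b^T .$$

This is an affine bijection with determinant $(1-\eta)^\ell\ge\frac12$.

Let $\omega\in\mathcal E_{z,T}$ and $\omega':=\Phi_{z,T}(\omega)$. Since $\|b-b^T\|_\infty\le\Lambda^2+2$, we have $\|b'-b\|_\infty\le\gamma/2$. Replacing $D$ by $D'$ changes each objective value, and so each finite Chebyshev value, by at most $\zeta\Lambda^2=\delta/4$. Also $\|\omega'-\omega\|_\infty\le\delta$.

*Step 2: $T$ becomes sharp.* Let $x$ and $\lambda$ show that $T$ is supported at $\omega$, and put $x':=(1-\eta)x+\eta x^T$. With right-hand side $b'$, the point $x'$ has tight set $T$, and its other slacks are at least $\eta\Lambda^{-3}$. By linear programming duality, $-D^\intercal\lambda$ lies in the cone of $\{a_i:i\in T\}$. Hence $x'$ minimizes $\lambda^\intercal D\tilde x$ over the new slice. On that slice,

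$$\lambda^\intercal D'(\tilde x-x')=\lambda^\intercal D(\tilde x-x')+\zeta\sum_{i\in T}\operatorname{slack}_i(\tilde x).$$

So $T$ is $(\eta\Lambda^{-3},\zeta)$-sharp at $\omega'$. By Proposition 7, for given $\omega'$ and $z$ there are at most $\Lambda^{O(p)}2^{j(p-1)/2}$ such sets $T$.

*Step 3: the list survives.* Put $\omega'':=(C,D',b'+\frac\gamma2\mathbf 1)$. Its right-hand side lies between $b$ and $b+\gamma\mathbf 1$. By monotonicity and $J_\gamma(\omega)\le\delta$, for all $u\in\mathcal G$ and $\tilde z\in S$ we have

$$t_{\tilde z}(u;\omega'')\le t_{\tilde z}(u;\omega)+\tfrac\delta4,\qquad t(u;\omega'')\ge t(u;\omega)-\delta-\tfrac\delta4 .$$

Hence $L^{3\delta}(\omega)\subseteq L^{5\delta}(\omega'')$. In particular, $k(\omega)\le K(\omega')$. Moreover, $z$ belongs to a set of size at most $K(\omega')$ that is determined by $\omega'$ and $j$.

*Step 4: the jump survives.* Let $j\ge1$, so that $J_{2\gamma}(\omega)>\delta$. We have $b'-3\gamma\mathbf 1\le b-2\gamma\mathbf 1$ and $b'+3\gamma\mathbf 1\ge b+2\gamma\mathbf 1$. The change of $D$ costs at most $\delta/4$ at each end. Thus $J_{3\gamma}(\omega')>\delta/2$.

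*Step 5: counting.* By (5), Step 3 and a change of variables,

$$\int_{\mathcal E_{z,T}}k^2\psi_0\ \le\ 2\int_{\Phi_{z,T}(\mathcal E_{z,T})}K^2\psi_\delta .$$

By Steps 2 and 3, each $\omega'$ lies in at most $K(\omega')\Lambda^{O(p)}2^{j(p-1)/2}$ of the sets $\Phi_{z,T}(\mathcal E_{z,T})$. If $Z$ denotes their union, then

$$\mathbb E\big[k^2W\,1_{\mathcal A_j}\big]\le\Lambda^{O(p)}2^{j(p-1)/2}\int_ZK^3\psi_\delta .$$

The last integral is at most $\Lambda^{O(p)}2^{-j}$. For $j=0$ this follows from Proposition 5. For $j\ge1$ it follows from Step 4 and Proposition 6. □

For one prescribed $z$, Steps 3 and 4 are unnecessary. The same argument with $\gamma=\delta$, without the weight $k^2$ or any restriction to $\mathcal A_j$, gives $\mathbb E[W_z]\le\Lambda^{O(p)}$ for every $p$. The failure in Theorem 2 is thus caused by the selection of the slice.

**Proposition 9.** *With $\theta=\min\{1,2/(p-1)\}$, we have $\mathbb E[(k^2W)^\theta]\le\Lambda^{O(p)}$.*

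*Proof.* Let $X:=k^2W$. By Hölder's inequality and Proposition 8,

$$\mathbb E[X^\theta1_{\mathcal A_j}]\le\mathbb E[X1_{\mathcal A_j}]^\theta\Pr(\mathcal A_j)^{1-\theta}\le\Lambda^{O(p)}2^{j(\theta(p-1)/2-1)}\le\Lambda^{O(p)}.$$

Sum this over $0\le j\le j^*:=\Lambda^3$. The remaining event is $J_{\gamma_{j^*}}>\delta$, which has probability at most $\Lambda^{O(p)}2^{-j^*}$ by Proposition 6. Since always $X\le\Lambda^{3\Lambda}2^\Lambda\le2^{j^*}$, that event also contributes at most $\Lambda^{O(p)}$. □

### 5.4. The Pareto set

It remains to count the pieces created where slices cross.

**Proposition 10.** *If $p\le3$, then $\tau=O(k^2W)$. For every fixed $p$, $\tau$ is bounded by a polynomial in $W$.*

*Proof.* A point is dominated by a point of slice $z'$ exactly when it lies in $Y_{z'}^+\setminus\mathcal P(z')$. This set is a union of relative interiors of faces of $Y_{z'}^+$. By Proposition 1,

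$$Y_N=\bigcup_{z\in L}\mathcal P(z)\ \setminus\ \bigcup_{z'\in L}\big(Y_{z'}^+\setminus\mathcal P(z')\big). \tag{7}$$

By (2), $Y_N$ is therefore a union of bounded relatively open cells of an arrangement of at most $2^pW$ hyperplanes. For fixed $p$, the barycentric subdivision of the bounded cells has polynomially many simplices. This proves the second claim.

For the first claim we may assume $p=3$, appending a zero coordinate if necessary. By (2) and Euler's formula, $Y_z^+\cap Y_{z'}^+\cap Y_{z''}^+$ has $O(W_z+W_{z'}+W_{z''})$ vertices. Here the three indices need not be distinct.

Fix $z\in L$. Projection along $\mathbf 1$ identifies $\partial Y_z^+$ with a plane and is affine on each face. For every $z'\in L$, including $z$, draw the vertices and bounded edges of $Y_z^+\cap Y_{z'}^+$ that lie in $\partial Y_z^+$. Two of these meet, if at all, in a face of a triple intersection. They therefore form a plane straight-line graph with

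$$O\Big(\sum_{z',z''\in L}(W_z+W_{z'}+W_{z''})\Big)$$

vertices. Extend this graph to a triangulation of its convex hull without new vertices. The number of relatively open cells is linear in the number of vertices.

Every bounded face $F$ of $Y_z^+$ is a union of cells. For each $z'$, the set $F\cap Y_{z'}^+$ is empty or is a bounded face of $Y_z^+\cap Y_{z'}^+$, whose vertices and edges were drawn. So a cell in $F$ either misses $Y_{z'}^+$ or lies in the relative interior of one face of $Y_z^+\cap Y_{z'}^+$. In the latter case it lies in the relative interior of one face of $Y_{z'}^+$. By (7), $Y_N\cap\mathcal P(z)$ is a union of cells. Summing over $z$ gives $O(k^2W)$. □

*Proof of Theorem 1.* By Proposition 1, $N\le W\le k^2W$. Part (a) now follows from Proposition 9 and Markov's inequality. For $p\le3$ we have $\theta=1$, so Propositions 9 and 10 give (b). Finally, $W\le(\Lambda^{O(p)}/\varepsilon)^{1/\theta}$ with probability at least $1-\varepsilon$, and Proposition 10 gives (c). □

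## 6. Computational Analysis

This section counts subproblems. We assume that the feasible set of (1) is given by a MILP formulation and that the instance is $\Lambda$-smooth. We report no experiments.

*MILPs.* Every string that survives in Algorithm 1 is a prefix of a member of $L$. The algorithm therefore solves at most $|\mathcal G|(1+n\Lambda k)$ MILPs, each to additive accuracy $\delta$. By Proposition 5, the expected number is $\Lambda^{O(p)}$ for every $p$.

*Linear programs.* For line 6, use the inner approximation form of dichotomic search (see [9, 22] for versions with many objectives). It keeps the convex hull of the known vertices plus $\mathbb R^p_{\ge0}$. It minimizes the weighted sum normal to an unconfirmed facet, breaking ties lexicographically. Each solve finds a new vertex of $Y_z^+$ or confirms a new facet hyperplane. By (2), at most $2^pW$ solves occur in total. For $p\le3$, this has polynomial expectation by Proposition 9.

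*SPEM.* For $p=2$, Proposition 5 of [1] bounds the number of MILPs by two plus the numbers of contributing slices, segments and gaps. The first of these is at most $k$, and the other two are $O(k^2W)$ by the decomposition in Proposition 10. That bound therefore has expectation $\Lambda^{O(1)}$.

*Four or more objectives.* Consider any method that lists the efficient faces, lists the extreme Pareto points, or writes $Y_N$ as a union of simplices. On the instances of Section 4, its expected output size is exponential in a power of $\Lambda$. It cannot run in expected polynomial time, even if MILPs are solved at no cost.

## 7. Conclusion

In the model studied here, noise in the costs and right-hand sides guarantees a Pareto set of polynomial expected size exactly when there are at most three objectives. With more objectives, rare instances dominate the mean, and the exponent $2/(p-1)$ describes how rare they must be.

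Several limits should be noted. The degrees of our polynomials are large and have not been optimized. The example uses matrix entries that are exponentially small, although of polynomial bit length. For $p\ge4$, the matching upper bound on the tail is proved for $N$ and not for $\tau$. For $p=2$, our results place the tail exponent between $1$ and $2$. Equality constraints on the continuous variables are covered only when they are structural in the sense of Section 2.
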